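# Easy to Check, Hard to Play: Constrained Linear-Quadratic Zero-Sum Games with Convex-Concave $Q$-Functions Are UEOPL-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

If the $Q$-function of a continuous-action zero-sum Markov game is convex in one player's action and concave in the other's, each minimax backup is a convex problem. We determine how much this helps with solving the whole game. We consider finite-horizon games with known linear dynamics, quadratic costs and box-constrained actions whose optimal $Q$-functions are strictly convex-concave. Computing their feedback equilibrium is complete for the class UEOPL (Unique End of Potential Line). Convex-concavity thus moves a PSPACE-hard problem into PPAD $\cap$ PLS, but under cryptographic assumptions it does not give a polynomial-time algorithm. Hardness persists with one player, bounded costs and inverse-polynomial accuracy, and it extends to the Nash gap in stationary discounted games. With additive noise, the problem is again PSPACE-hard.

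## 1 Introduction

We study the cost of solving zero-sum Markov games with continuous states and actions when the optimal $Q$-function is convex-concave in the actions. Gupta et al. (2026) proposed this structure as a way past unconstrained linear-quadratic (LQ) games, which Riccati equations solve (Başar & Olsder, 1998). They build it into a neural network, so that every backup has a computable pure saddle point, and they bound the error of fitted $Q$-iteration. Their bound counts samples and assumes that a nonconvex regression is solved exactly.

This leaves a basic question open. Suppose that the optimal $Q$-function really is convex-concave and that the model is known. Can the game be solved efficiently? Each stage is a convex problem, but nesting these problems takes time exponential in the horizon.

The question already arises for LQ games with bounded actions, a standard model in robust control (Mayne et al., 2006). Active-set methods compute the dynamic programming solution of such games with cheap individual iterations (Buerger et al., 2016). We determine the complexity of this case. The answer is the class UEOPL of Fearnley et al. (2020), which contains simple stochastic games and P-matrix linear complementarity. Those authors gave complete problems specified by Boolean circuits and asked for further complete problems. We know of no earlier published one whose input, like ours, is just a quadratic polynomial on a box.

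The closest earlier result is that finding a Karush–Kuhn–Tucker (KKT) point of a box-constrained quadratic program is complete for PPAD $\cap$ PLS (Fearnley et al., 2024), even with unary coefficients (Deligkas et al., 2026). Those results place no convexity requirement on the value functions. They also need exponentially small error, because approximate KKT points are easy to find (Ye, 1998). We need convexity at every reachable state, including states far from equilibrium, and we obtain hardness at inverse-polynomial error.

- **Contribution 1.** Solving a box-constrained LQ game with strictly convex-concave $Q$-functions is UEOPL-complete (Theorem 1).
- **Contribution 2.** Finding a first action that is optimal up to inverse-polynomial error is just as hard (Theorem 2). Unless PromiseUEOPL is easy, convex-concavity of $Q^*$ therefore cannot give a running time polynomial in the game size, the effective horizon and the inverse Nash gap (Corollary 1).

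We also show how the classification changes when the hypotheses are weakened or strengthened (Theorem 3).

## 2 Preliminaries

**Notation.** We write $x_{1:h}=(x_1,\dots,x_h)$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{cl}(t)=\min(1,\max(0,t))$. Scalar operations act on vectors entrywise. All input data are rational and written in binary.

A *game* has a horizon $H$, an initial state $s_1$, and dynamics
$$s_{t+1}=A_ts_t+B_t^1u_t+B_t^2v_t .$$
The minimizer's action $u_t$ and the maximizer's action $v_t$ range over unit cubes, possibly of dimension zero. Other boxes are obtained by rescaling. The stage costs $r_t(s,u,v)$ are polynomials of degree at most two. With $V_{H+1}=0$, the optimal $Q$-functions and values are
$$Q_t(s,u,v)=r_t(s,u,v)+V_{t+1}(A_ts+B^1_tu+B^2_tv),\qquad V_t(s)=\min_u\max_vQ_t(s,u,v).$$
The game is *convex-concave* if, at every state $s$ reachable at time $t$, the function $Q_t(s,\cdot,\cdot)$ is strictly convex in $u$ and strictly concave in $v$. Its unique saddle points then form the feedback equilibrium.

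UEOPL consists of the search problems that reduce in polynomial time to the following one (Fearnley et al., 2020; we use the formulation in Borzechowski & Mulzer, 2022).

**Unique Forward EOPL.** The input consists of circuits for a map $S:\{0,1\}^n\to\{0,1\}^n$ and a nonnegative integer potential $\phi$, with $S(0^n)\ne0^n$ and $\phi(0^n)=0$. A *node* is a string $y$ with $S(y)\neq y$. A *sink* is a node $y$ such that $S(y)$ is not a node or $\phi(S(y))\le\phi(y)$. The task is to find a sink or a *violation*. A violation is a pair of distinct nodes $y,y'$ for which one of the following holds:

- $\phi(y)=\phi(y')$;
- $\phi(y)<\phi(y')<\phi(S(y))$;
- $y$ is a sink and $\phi(y)<\phi(y')$.

PromiseUEOPL is obtained by promising that there is no violation. A reduction is *promise-preserving* if it maps violations back to violations.

**Remark 1 (Where UEOPL lies).** UEOPL is contained in PPAD $\cap$ PLS, so its problems are not NP-hard unless NP $=$ coNP. On the other hand, PromiseUEOPL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky et al., 2015; Hubáček & Yogev, 2017).

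## 3 Certificates for Convex-Concave Games

List all action coordinates in time order as $x\in[0,1]^N$, with $u_t$ before $v_t$. Eliminating the states expresses the total cost as a quadratic polynomial $f(x)$. Conversely, every quadratic polynomial arises from a game whose state stores the past actions.

Let $\sigma_i=1$ if the minimizer owns coordinate $i$, and $\sigma_i=-1$ otherwise. Put $g_i=\sigma_i\partial_if$. Set $f_N=f$, and obtain $f_{h-1}$ from $f_h$ by letting the owner of $x_h$ optimize it. If $h$ is the last coordinate of stage $t$, then $f_h$ equals $Q_t$ plus the cost already paid.

Coordinate $i$ is *stationary* at $x$ if $g_i(x)(t-x_i)\ge0$ for all $t\in[0,1]$. We call $x$ an *$h$-tail* if coordinates $h+1,\dots,N$ are stationary. A *violation at $h$* is a pair of $h$-tails $x,x'$ with
$$x_{1:h-1}=x'_{1:h-1},\qquad x_h\neq x_h',\qquad (g_h(x)-g_h(x'))(x_h-x_h')\le0 .$$
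Tails and violations can be checked in polynomial time. If coordinate $i$ is stationary at both $x$ and $x'$, then
$$(g_i(x)-g_i(x'))(x_i-x_i')\le0. \tag{1}$$
Hence two different $h$-tails with the same first $h$ coordinates form a violation at the first coordinate where they differ.

**Lemma 1.**
*(a) A convex-concave game has no violation. The converse holds if each stage has a single action coordinate.*

*(b) If there is no violation, every prefix $x_{1:h}$ extends to exactly one $h$-tail $X$. This tail is the optimal continuation, and $\nabla f_h(x_{1:h})=\nabla_{1:h}f(X)$.*

The proof is in Appendix A. In a convex-concave game, first-order conditions along one trajectory therefore certify that it is the trajectory of the feedback equilibrium. This suggests the following search problem.

**Convex-Concave Game.** Given a game, find a $0$-tail or a violation.

On a convex-concave game, the only valid output is the equilibrium trajectory. Restarting from another reachable state gives the equilibrium actions there.

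## 4 The Complexity of Convex-Concave Games

**Theorem 1.** *Convex-Concave Game is UEOPL-complete under promise-preserving reductions. In particular, computing the equilibrium trajectory of a convex-concave game is PromiseUEOPL-complete. Hardness holds with one player and scalar actions.*

The proof is in Appendix B. For membership, we run nested bisection and store a tail as the certificate for each completed subproblem. The states of this computation form a unique line. Harsha et al. (2023) use recursion stacks in this way for downward self-reducible problems.

For hardness, the player fills registers with nodes of an exponentially long line. The target of a filled register can be verified directly. The target of an unfilled register is computed by optimal play in the later registers. This recursive halving follows Fearnley et al. (2020) and the pebbling argument of Bennett (1989).

The new difficulty is that the later computation must switch between these two cases without creating any concavity. We arrange for it to have zero cost and zero gradient throughout the switch. Gates are simulated by the polynomial of Fearnley et al. (2024).

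Theorem 1 asks for an exact solution. Learning guarantees usually allow time polynomial in the inverse accuracy, and our second result covers that regime.

**Theorem 2.** *Fix $\kappa>0$. The following problem is PromiseUEOPL-complete, even with one player. Given a convex-concave game with $N$ action coordinates and $|f|\le1$ on $[0,1]^N$, find $u_1$ such that*
$$\max_vQ_1(s_1,u_1,v)\le V_1(s_1)+N^{-\kappa}.$$

The proof is in Appendix C. The player gets polynomially many attempts to name the solution, with geometrically decreasing stakes. The instance from Theorem 1 is needed only once the stakes are exponentially small. Decreasing stakes also appear in the sample lower bound of Weisz et al. (2021).

Theorem 2 transfers to stationary discounted games. For policies $\pi,\mu$ with discounted value $V^{\pi,\mu}$, the *Nash gap at $s$* is $\sup_{\mu'}V^{\pi,\mu'}(s)-\inf_{\pi'}V^{\pi',\mu}(s)$.

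**Corollary 1.** *Consider $\gamma$-discounted games with cubes as state and action spaces, known time-invariant linear dynamics, a quadratic cost bounded by $1$ in absolute value, and $Q^*$ strictly convex-concave at every state. Suppose a randomized algorithm outputs, with probability at least $2/3$, efficiently evaluable policies with Nash gap at most $\epsilon$ at a given state. If it runs in time polynomial in the input size, $1/(1-\gamma)$ and $1/\epsilon$, then PromiseUEOPL is solvable in randomized polynomial time.*

The proof is in Appendix D. The corollary applies to fitted $Q$-iteration and to temporal-difference methods, with any architecture. It does not contradict Gupta et al. (2026). Their bound assumes exact regression and contains a Bellman approximation error. It also requires concentrability and transitions that are Lipschitz in total variation, whereas our dynamics are deterministic.

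## 5 The Role of the Hypotheses

**Theorem 3.**
*(a) If a game stays convex-concave when any linear function of the actions is added to its cost, then its equilibrium trajectory can be computed in polynomial time.*

*(b) Allow independent fair bits as additive noise in the dynamics, and take expectations in the definition of $Q_t$. Deciding whether the optimal first action of a convex-concave game is $0$ or $1$ is then PSPACE-hard, even with one player.*

*(c) Without convex-concavity, computing $V_1(s_1)$ is PSPACE-hard.*

The proof is in Appendix E. Part (c) is a standard reduction, included for comparison. Part (b) shows that determinism is essential to the upper bound in Theorem 1. Part (a) shows that the hard instances rely on convex-concavity holding for the given cost but not for all of its linear perturbations.

## 6 Conclusion

For deterministic LQ games with bounded actions, convex-concavity of the optimal $Q$-functions reduces the complexity of finding an equilibrium from PSPACE-hard to exactly UEOPL. Inverse-polynomial error does not reduce it further. The lower bounds also hold for every larger class of nonlinear games, so an efficient method must use more than the shape of $Q^*$ in the actions.

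Our upper bound covers finite horizons, linear dynamics and quadratic costs. We have not extended it to smooth nonlinear dynamics, and we do not know whether Theorem 2 holds at constant accuracy.

## A Proof of Lemma 1

We use Danskin's theorem in the following form. Suppose a $C^1$ function on a product of boxes has a unique optimizer in its second argument for every value of the first. Then the optimizer is continuous, and the optimal value is $C^1$, with gradient equal to the partial gradient at the optimizer.

Call $h$ *good* if $\sigma_hf_h$ is strictly convex in $x_h$ for every $x_{1:h-1}$. We claim that the conclusion of (b) holds at $h$ whenever all $i>h$ are good. This is trivial for $h=N$. Suppose the conclusion holds at $h$, and $h$ is good. Stationarity of coordinate $h$ at an $h$-tail is then the first-order condition for minimizing the strictly convex function $\sigma_hf_h$. It has exactly one solution, and Danskin's theorem gives the conclusion at $h-1$.

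So if all $i>h$ are good, then $g_h$ evaluated along $h$-tails is the derivative of $\sigma_hf_h$. In that case $h$ is good exactly when there is no violation at $h$. By backward induction, there is no violation exactly when every coordinate is good. This proves (b) and the converse in (a).

Finally, let a continuous function be strictly convex in $u$ and strictly concave in $v$. Maximizing over one coordinate of $v$ preserves both properties. Once $v$ is eliminated, minimizing over one coordinate of $u$ preserves strict convexity. Hence all coordinates of a convex-concave game are good. $\square$

## B Proof of Theorem 1

Appendix B.1 proves membership. The remaining subsections prove hardness.

### B.1 Membership in UEOPL

Scale $f$ so that the affine functions $g_i$ have integer coefficients. Let $\Delta\ge1$ be a bound, of polynomial bit length, on the absolute values of all minors of the Jacobian of $g$. Let $b$ be the least integer with $2^b>\Delta^2$.

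A *query* is a prefix $p\in[0,1]^h$ with $2^{hb}p$ integral. An *answer* to $p$ is an $h$-tail that extends $p$ and whose coordinates have denominators at most $2^{Nb}\Delta$. For $h=N$, the query is its own answer. For $h<N$, put $i=h+1$. The following procedure uses answers to queries $(p,t)$ and returns an answer to $p$ or a violation.

Query $(p,0)$ and $(p,1)$. If the first answer has $g_i\ge0$, or the second has $g_i\le0$, return that answer. Otherwise bisect $ib$ times. This gives $i$-tails $x^-,x^+$ with
$$g_i(x^-)<0\le g_i(x^+),\qquad x_i^+-x_i^-=2^{-ib}.$$

For $x\in\{x^-,x^+\}$, let $P(x)$ be the polytope of points $z\in[0,1]^N$ that extend $p$ and satisfy, for every $j>i$:

- $g_j(z)=0$ if $g_j(x)=0$;
- $z_j=0$ and $g_j(z)\ge0$ if $g_j(x)>0$;
- $z_j=1$ and $g_j(z)\le0$ if $g_j(x)<0$.

This polytope contains $x$ and consists of $i$-tails. By linear programming, find a vertex $z^-$ that maximizes $z_i$ on $P(x^-)\cap\{g_i\le0\}$, and a vertex $z^+$ that minimizes $z_i$ on $P(x^+)\cap\{g_i\ge0\}$.

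By Cramer's rule, each vertex lies in $(2^{hb}d)^{-1}\mathbb Z^N$ for some integer $1\le d\le\Delta$. So if $z_i^+>z_i^-$, their difference is at least $2^{-hb}\Delta^{-2}>2^{-ib}$. This contradicts $z_i^+-z_i^-\le x_i^+-x_i^-$. Three cases remain.

- If $z_i^+<z_i^-$, the pair is a violation at $i$.
- If $z_i^+=z_i^-$ and $z^+\ne z^-$, the pair is a violation by (1).
- If $z^+=z^-$, then $g_i$ vanishes at this point, so it answers $p$.

Pad the procedure so that it always makes exactly $q=Nb+2$ queries.

A *configuration* consists of lists $\mathcal L_0,\dots,\mathcal L_{N-1}$ of lengths $k_h<q$ that satisfy the following condition. Let $p_0$ be the empty prefix. The list $\mathcal L_h$ contains answers to the first $k_h$ queries of the procedure on $p_h$, and $p_{h+1}$ is its next query. This can be checked in polynomial time. Encode configurations canonically, with the empty one as the zero string. Give a configuration the potential $\sum_hk_hq^{N-1-h}$. All other strings are fixed by $S$ and have potential zero.

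The successor of a configuration appends $p_N$ to $\mathcal L_{N-1}$. Whenever a list reaches length $q$, we finish that call, empty the list, and append the resulting answer to the preceding list. If a violation is found or the top call finishes, $S$ outputs a fixed non-node. Otherwise it outputs a configuration whose potential is larger by one.

Every sink therefore yields a $0$-tail or a violation. It remains to map back the three kinds of line violation.

- Two different configurations with equal potentials have lists of equal lengths. Their first differing entries are different answers to the same query, and so form a violation.
- The inequalities $\phi(y)<\phi(y')<\phi(S(y))$ cannot hold.
- A sink whose potential is not maximal has found a violation.

The reduction is thus promise-preserving.

### B.2 Indexed lines

Take an instance of Unique Forward EOPL with potentials below $2^{m-1}$. For an $m$-bit integer $i$, let $\mathcal N_i$ be the set of nodes $y$ such that $\phi(y)\le i$ and either $y$ is a sink or $i<\phi(S(y))$. Let $\mathrm{Ver}(i,y)$ be a circuit that tests membership. Let $\mathrm{Next}(i,y)$ equal $y$ if $y\in\mathcal N_{i+1}$, and $S(y)$ otherwise.

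If $y\in\mathcal N_i\setminus\mathcal N_{i+1}$, then $S(y)$ is a node of potential $i+1$. Every node $y$ belongs to $\mathcal N_{\phi(y)}$. Hence:

- $0^n\in\mathcal N_0$, and $\mathrm{Next}(i,\cdot)$ maps $\mathcal N_i$ into $\mathcal N_{i+1}$;
- every element of $\mathcal N_{2^{m-1}}$ is a sink;
- two different elements of the same $\mathcal N_i$ form a violation of the line instance.

We call a pair of the last kind a *collision*. It suffices to find an element of $\mathcal N_{2^{m-1}}$ or a collision.

### B.3 Circuits as convex quadratic programs

A *clamp circuit* has an input $y$ in a unit cube and gates $z_i=\operatorname{cl}(\ell_i(y,z_{1:i-1}))$, where each $\ell_i$ is affine. Negation is affine, and AND and OR of any fan-in are single gates. So every Boolean circuit extends to a clamp circuit with outputs in $[0,1]$. Minima and absolute values are also available, since $\min(a,b)=a-C\operatorname{cl}((a-b)/C)$ for large $C$.

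A gate is *frozen at $y$* if, when the circuit is evaluated at $y$, its argument $\ell_i$ lies outside $[-\frac12,\frac32]$. A frozen gate stays frozen near $y$, with the same value.

Let $D$ be the depth. Let $A\ge2$ bound the number of gates and the sum of the absolute coefficients of each $\ell_i$, including the constant term. Give each gate variables $\zeta_i=(z_i,z_i^+,z_i^-)\in[0,1]\times[0,A]^2$ and the cost of Fearnley et al. (2024):
$$\Gamma_i=\tfrac12(z_i+z_i^+-z_i^--\ell_i)^2+z_i^+z_i^-+z_i^+(1-z_i)+z_i^-z_i .$$
This cost is nonnegative. It vanishes at the *exact evaluation*
$$z_i=\operatorname{cl}(\ell_i),\qquad z_i^+=\max(\ell_i-1,0),\qquad z_i^-=\max(-\ell_i,0),$$
where $\partial\Gamma_i/\partial\ell_i=0$ and $\partial\Gamma_i/\partial z_i=z_i-\ell_i$. Put
$$E(y,\zeta)=\sum_iw_i\Gamma_i,\qquad w_i=4(24A^3)^{D-\operatorname{depth}(i)}.$$
Let $\zeta^\circ(y)$ be the exact evaluation of the whole circuit. Both $E$ and $\nabla_yE$ vanish at $(y,\zeta^\circ(y))$. Fix $K=A^{O(D)}$ with $K\ge\max(A^D,\|\nabla^2E\|)$.

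**Lemma 2.** *$E(y,\cdot)$ is $1$-strongly convex. Moreover, let $R$ be a convex $C^1$ function of some gate values, called the loaded gates, with $\|\nabla R\|\le\eta<1/(4K)$. Let $\zeta$ minimize $E(y,\cdot)+R$. Then:*

*(a) $\|\zeta-\zeta^\circ(y)\|\le\eta$.*

*(b) Every gate frozen at $y$ has $z_i=z_i^\circ(y)$.*

*(c) Suppose a set $Z$ of gates is frozen at $y$ and at $y'$, with the same values. Suppose also that $Z$ meets every path to a loaded gate from an input on which $y$ and $y'$ differ. Then the minimum values at $y$ and $y'$ are equal.*

*Proof.* Fix $y$, and let $\bar\ell_i$ be the part of $\ell_i$ that is linear in $\zeta$. The quadratic part of $\Gamma_i$ is
$$\tfrac12\|\zeta_i\|^2-\bar\ell_i(z_i+z_i^+-z_i^-)+\tfrac12\bar\ell_i^{\,2}\ \ge\ \tfrac14\|\zeta_i\|^2-3\bar\ell_i^{\,2}.$$
Here $\bar\ell_i^{\,2}\le A^2\sum_jz_j^2$, where the sum is over gates of smaller depth. The gates deeper than $j$ have total weight at most $w_j/(24A^2)$. So the quadratic part of $E$ is at least $\sum_jw_j\|\zeta_j\|^2/8\ge\|\zeta\|^2/2$. This proves strong convexity.

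Adding the first-order conditions at $\zeta$ and $\zeta^\circ$ gives $\|\zeta-\zeta^\circ\|^2\le\eta\|\zeta-\zeta^\circ\|$, which is (a).

For a frozen gate, $\partial_{z_i}E(y,\zeta^\circ)=w_i(z_i^\circ-\ell_i)$ has absolute value greater than $2$. The derivative of $E+R$ at $\zeta$ differs from it by at most $(K+1)\eta<\frac12$. It therefore has the same sign, and $z_i$ lies at the same endpoint. This proves (b).

For (c), let $\mathcal A$ be the set of gates that have a path avoiding $Z$, possibly of length zero, to a loaded gate. These gates read only gates in $\mathcal A\cup Z$ and inputs common to $y$ and $y'$. Their exact values at $y$ and $y'$ thus agree.

Keep $\zeta_i$ for $i\in\mathcal A$, and re-evaluate every other gate exactly, in order, with input $y'$. By (a), each argument $\ell_i$ is within $A^D\eta<\frac12$ of its exact value at $y'$. So the gates in $Z$ take their frozen values, as they do in $\zeta$ by (b). The load and the terms $\Gamma_i$ with $i\in\mathcal A$ are unchanged, and all other terms vanish. Hence the minimum at $y'$ is at most the minimum at $y$. Symmetry gives equality. $\square$

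For a vector $T$ of $n$ gates, with exact values $T(y)$, and for $p\in[0,1]^n$, define
$$\Psi(y,p)=\min_\zeta\Big[wE(y,\zeta)+\tfrac12\|p-z_T\|^2\Big],\qquad w=8nK. \tag{2}$$
Lemma 2 applies after division by $w$. By strong convexity, the minimizer is $(K+1)$-Lipschitz in $(y,p)$ and $1/w$-Lipschitz in $p$. By Danskin's theorem, $\nabla\Psi$ is $(nK)^{O(1)}$-Lipschitz and $\nabla_p\Psi=p-z_T$. Consequently,
$$\langle\nabla_p\Psi(y,p)-\nabla_p\Psi(y,p'),\,p-p'\rangle\ge\tfrac12\|p-p'\|^2,\qquad\nabla\Psi(y,T(y))=0. \tag{3}$$
Lemma 2(b) also gives
$$\Psi(y,p)=\tfrac12\|p-T(y)\|^2\quad\text{if $T$ is frozen at $y$.} \tag{4}$$

### B.4 The game

The circuit's inputs are *registers* $y_1,\dots,y_m\in[0,1]^n$. Put $\theta=1/(8(3m+2))$. For $k=m,\dots,1$, compute
$$\begin{aligned}
\hat y_k&=\operatorname{cl}(2y_k-\tfrac12),\\
I_k&=(b_m,\dots,b_{k+1},1,0,\dots,0),\\
\rho_k&=\operatorname{cl}\Big(4\sum_j\min(y_{kj},1-y_{kj})+1-\mathrm{Ver}(I_k,\hat y_k)\Big),\\
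b_k&=\operatorname{cl}\big(\tfrac12+(\tfrac12-\rho_k)/(2\theta)\big),\\
\mu_k&=\min\big(\tfrac12,\ \min_{j>k}|\rho_j-\tfrac12|\big).
\end{aligned}$$
The value $b_k$ is Boolean exactly when $|\rho_k-\frac12|\ge\theta$. It then indicates whether $\rho_k<\frac12$. So if $\mu_k\ge\theta$, then $I_k$ is the binary expansion of an integer, and
$$\rho_k=\min\big(1,\ 4\operatorname{dist}_{\ell_1}(y_k,\mathcal N_{I_k})\big).$$
If in addition $\rho_k<1$, then $\hat y_k$ is the nearest element of $\mathcal N_{I_k}$.

Next, compute a vector $\xi$ by a Boolean circuit applied to the values $b_j$ and $\min(b_j,\hat y_j)$. We specify it only when all $b_j$ are Boolean, in which case all of these inputs are Boolean. Let $t$ be the integer $(b_m,\dots,b_1)$. If $t=0$, put $\xi=\mathrm{Next}(0,0^n)$. Otherwise put $\xi=\mathrm{Next}(t,\hat y_l)$, where $l$ is the least index with $b_l=1$. Since $I_l=t$, we have $\xi\in\mathcal N_{t+1}$ whenever $t<2^m-1$.

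Finally, compute
$$\begin{aligned}
\alpha_k&=\operatorname{cl}\big(\hat y_k-\operatorname{cl}(8\rho_k-7)\big),\\
\kappa_k&=\min\big(24\rho_k-19,\ \min_{i<k}(5-48\rho_i)\big),\\
\beta_k&=\operatorname{cl}\big(\min(3\xi-1,\ \kappa_k)\big),\\
\omega_k&=\operatorname{cl}(3\alpha_k+3\beta_k-1),\\
T_k&=\operatorname{cl}\big(\min(3\omega_k-1,\ \mu_k/\theta-3k)\big).
\end{aligned}$$
Here $T_k$ is the target of register $k$. It comes from the register itself through $\alpha_k$, or from the other registers through $\beta_k$. Every path from $y_1,\dots,y_k$ to $T_k$ passes through $\omega_k$. Every path from $y_1,\dots,y_{k-1}$ to $T_k$ passes through $\beta_k$.

The minimizer is the only player. She plays $y_m,\dots,y_1$ and then $m$ copies $\zeta^1,\dots,\zeta^m$ of the gate variables, one coordinate at a time. The cost is
$$f=\sum_{k=1}^m\delta^k\Big[wE(y,\zeta^k)+\tfrac12\|y_k-z^k_{T_k}\|^2\Big].$$
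It is strongly convex in the gate variables. Let $\Psi_k$ be the function (2) for $T_k$, and put $\Phi_k(y)=\Psi_k(y,y_k)$. Minimizing over the gate variables leaves
$$F(y)=\sum_k\delta^k\Phi_k(y).$$

Let $M=(nK)^{O(1)}$ bound the norms and Lipschitz constants of all $\nabla\Phi_k$, with $M\ge1$. Take $\delta=1/(1000nM)$. Then the gradient of
$$U_k=\sum_{j>k}\delta^{j-k}\Phi_j$$
has norm and Lipschitz constant at most $1/(500n)$. All coefficients have polynomial bit length.

### B.5 Analysis of the game

Write $\nabla_k$ for the gradient in $y_k$. We use the following terms.

- Level $k$ is *off* if $\mu_k\le(3k-1)\theta$. Then $T_k$ is frozen at $0$. Otherwise the level is *awake*.
- Level $k$ is *fully on* if $\mu_k\ge(3k+2)\theta$. If moreover $\omega_k$ is Boolean, then $T_k$ is frozen at $\omega_k$. Level $m$ is always fully on.
- Level $k$ *reads* if it is awake and $\kappa_k>-1$. Then $\rho_k>\frac34$, and $\rho_i<\frac18$ for all $i<k$.

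Three facts follow from the construction.

**(F1)** Suppose level $j$ is awake, $i<j$, and $|\rho_l-\frac12|\ge\frac18$ for $i<l\le j$. Then level $i$ is fully on, because $\mu_i\ge\min((3j-1)\theta,\frac18)\ge(3i+2)\theta$.

**(F2)** If level $j$ does not read, then $T_j$ or $\beta_j$ is frozen. By Lemma 2(c), $\nabla_i\Phi_j=0$ for all $i<j$.

**(F3)** If level $i$ is fully on and $\rho_i\le\frac34$, then $\alpha_i=\hat y_i$ and $\beta_i=0$, so $T_i$ is frozen at $\hat y_i$. By (4), $\Phi_i$ locally depends only on $y_i$. By (F1), this applies to every level below one that reads.

The *list* of $y$ contains the pairs $(I_k,\hat y_k)$ for awake levels with $\rho_k<1$. It also contains $(t+1,\xi)$ when all $b_j$ are Boolean and $t<2^m-1$. Every listed pair $(i,\nu)$ satisfies $\nu\in\mathcal N_i$, and the list is computable in polynomial time.

**Lemma 3.** *Suppose registers $1,\dots,k-1$ are stationary for $F$ at $y$, and the list of $y$ contains no collision. Then:*

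1. *If level $k$ is awake and $|\rho_k-\frac12|\ge\frac18$, then $\rho_i\le\frac1{16}$ for all $i<k$.*
2. *If level $k$ is awake, then $\omega_k$ is frozen and $(I_k,\omega_k)$ is on the list.*
3. $\delta^{-k}\nabla_kF(y)=\nabla_p\Psi_k(y,y_k)+\nabla_kU_k(y)$.

*Proof.* We use induction on $k$. For $i<k$, part 3 at level $i$, stationarity of $y_i$ and (3) give
$$\|y_i-T_i(y)\|\le2\|\nabla_iU_i(y)\|\le\frac1{250n}. \tag{5}$$

*Part 1.* Take $i=k-1,\dots,1$ in turn. Level $i$ is fully on by (F1). Part 2 at level $i$ gives $T_i\in\mathcal N_{I_i}$. Then (5) gives $\rho_i\le\frac1{16}$.

*Part 2.* If $\rho_k\le\frac34$, then $\alpha_k=\hat y_k$ and $\beta_k=0$, so $\omega_k$ is frozen at $\hat y_k$.

If $\rho_k>\frac34$, then $b_k=0$, and part 1 gives $b_i=1$ for $i<k$. Hence $t+1=I_k$, and $(I_k,\xi)$ is listed. If $\rho_k<1$, then $\hat y_k=\xi$ because there is no collision. If $\rho_k=1$, then $\alpha_k=0$. In both cases
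$$\alpha_k=\big(1-\operatorname{cl}(8\rho_k-7)\big)\xi,\qquad\beta_k=\operatorname{cl}(\kappa_k)\,\xi .$$
The first coefficient equals $1$ if $\rho_k\le\frac78$. By part 1, the second equals $1$ if $\rho_k\ge\frac78$. So $\omega_k$ is frozen at $\xi$.

*Part 3.* Fix $i<k$. If some level above $i$ reads, then $\nabla_k\Phi_i=0$ by (F3). Otherwise $\nabla_iU_i=0$ by (F2). Then (5) gives $y_i=T_i(y)$, and (3) gives $\nabla\Phi_i=0$. Thus the levels below $k$ contribute nothing to $\nabla_kF$.

At level $k$, either $T_k$ or $\omega_k$ is frozen. By Lemma 2(c), the derivative of $\Psi_k$ with respect to the circuit input $y_k$ vanishes. The remaining terms are those stated. $\square$

**Lemma 4.** *Let $y,y'$ agree in the registers above $k$ and differ in register $k$. Suppose registers $1,\dots,k-1$ are stationary at both points, and the union of their lists contains no collision. Then*
$$\langle\nabla_kF(y)-\nabla_kF(y'),\,y_k-y_k'\rangle>0 .$$

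*Proof.* The two points have the same $\mu_k$ and $I_k$. Either $T_k$ is frozen at $0$ at both, or, by Lemma 3, $\omega_k$ is frozen at the same node at both. Lemma 2(c) gives $\Psi_k(y,\cdot)=\Psi_k(y',\cdot)$.

Put $d=y_k-y_k'$. By Lemma 3 and (3), the inner product is at least
$$\delta^k\|d\|\Big(\tfrac12\|d\|-\|\nabla_kU_k(y)-\nabla_kU_k(y')\|\Big).$$
This is positive if $\|d\|>1/(125n)$. By (F2), it is also positive if no level above $k$ reads at either point.

In the remaining case $\|d\|_1\le1/125$, and some level above $k$ reads at, say, $y$. Then level $k$ is fully on, $\rho_k(y)<\frac18$ and $\rho_k(y')<\frac14$. By Lemma 3, $\rho_i\le\frac1{16}$ at both points for all $i<k$. So for every $i\le k$, the two points have the same index $I_i$, and hence the same node $\nu_i=\hat y_i$.

At every point of the segment $[y,y']$, register $i\le k$ is within $\ell_1$-distance $\frac1{16}$ of $\nu_i$. Downward induction on $i$ shows that along the segment $I_i$ is constant, $\rho_i\le\frac14$, and level $i$ is fully on. By (F3) and (4), on this segment
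$$F=\sum_{i\le k}\frac{\delta^i}2\|y_i-\nu_i\|^2+\delta^kU_k .$$
This is strictly convex along the segment, so $\langle\nabla F(y)-\nabla F(y'),y-y'\rangle>0$. The registers below $k$ contribute a nonpositive amount by (1), and the claim follows. $\square$

We can now finish the reduction. Whenever all gate variables are stationary, they are optimal, and $\nabla_yf=\nabla F$.

Given a $0$-tail, Lemma 3 with $k=m$ yields a collision or an element $\omega_m\in\mathcal N_{2^{m-1}}$.

Given a violation $x,x'$ at $h$, consider the block containing $h$: a register, or the set of all gate variables. The sum of $(g_i(x)-g_i(x'))(x_i-x_i')$ over this block is nonpositive, because earlier coordinates agree and later ones satisfy (1). For the gate block, this contradicts strong convexity. For a register, Lemma 4 shows that the two lists contain a collision.

Violations therefore map to violations, which proves Theorem 1. $\square$

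We record one consequence for later use. If the line has no collision and $\mathcal N_{2^{m-1}}=\{\nu\}$, then Lemmas 1(b) and 3 and equation (4) show that the optimal cost given the first register is
$$\tfrac12\delta^m\|y_m-\nu\|^2+\text{constant}. \tag{6}$$

## C Proof of Theorem 2

Membership follows from Theorem 1. For hardness, take a line with no collision and $\mathcal N_{2^{m-1}}=\{\nu\}$. Append to each element of $\mathcal N_i$ the wire values of $\mathrm{Ver}(i,\cdot)$, and update $\mathrm{Ver}$, $\mathrm{Next}$ and the initial node accordingly. Then $\nu\in\{0,1\}^n$ is the only satisfying assignment of a CNF of polynomial size. The formula in Appendix B.4 now computes
$$\rho(y)=\min(1,4\|y-\nu\|_1)$$
in constant depth.

### C.1 The game

Take the game of Appendix B.4 and rename its first register $c$. Add $\frac14\delta^m\sum_jc_j(1-c_j)$ to its cost, and scale the cost to have absolute value at most $1$. Call the result the *base game*. By (6), its optimal cost given $c$ is, up to a constant that we discard,
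$$\epsilon\big(\|c-\nu\|_1+\|c-\nu\|^2\big).$$
Here $\epsilon>0$ is known and has polynomial bit length. The term $\|c-\nu\|_1$ is affine on the cube.

Set $a=1/(4n)$, $\lambda=1-a/4$ and $W=10^4n^2$. Choose a polynomially bounded integer $L$ with $5L\lambda^{L-1}\le\epsilon$, and put $\epsilon'=\lambda^L/(L(n+9))$.

Introduce *attempts* $y_1,\dots,y_L\in[0,1]^n$ and scalars $\tau_1,\dots,\tau_L\in[0,3]$. For each $t$, take a separate circuit for $\rho(y_t)$, with quadratic cost $E_t$ and output variable $\tilde\rho_t$.

One more circuit, with cost $E_0$ and output variables $\tilde l,\tilde l'$, computes
$$l=\operatorname{cl}\Big(3\sum_t\operatorname{cl}\big(\hat y_t-\operatorname{cl}(8\rho(y_t)-7)\big)-1\Big)$$
and the same expression $l'$ with $1-\hat y_t$ in place of $\hat y_t$. We always have $l\le\nu$ and $l'\le1-\nu$. If $\rho(y_t)\le\frac78$ for some $t$, these outputs are frozen at $\nu$ and $1-\nu$.

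All these circuits have constant depth, so they have a common, polynomially bounded $K$. Put $w=32nKW$. Lemma 2 will apply to each of them with $\eta\le1/(16K)$.

Let $\chi(t)=\frac12\max(t,0)^2$, and define
$$\begin{aligned}
P_t&=\sum_j\big[\chi(y_{tj}-c_j-\tau_t)+\chi(c_j-y_{tj}-\tau_t)\big],\\
C_t&=\chi\big(\lambda\tau_{t+1}+a(\tilde\rho_t-\tfrac14)-\tau_t\big)\ \text{ for }t<L,\qquad C_L=0,\\
G&=\epsilon\big(\|c-\nu\|_1+\|c-\nu\|^2\big)+\tau_1\\
&\qquad+\sum_{t=1}^L\Big[wE_t+W\lambda^{t-1}(P_t+C_t)+\epsilon'\big(\|y_t-c\|^2+\tau_t^2\big)\Big],\\
\Pi&=wE_0+W\sum_j\big[\chi(\tilde l_j-c_j)+\chi(\tilde l_j'-1+c_j)\big].
\end{aligned}$$

The cost of the game is $G+\Pi$, implemented as a quadratic polynomial as follows. The first term of $G$ is supplied by the base game. Each occurrence of $\chi$ uses a new slack variable, through $\chi(t)=\min_{s\in[0,4]}\frac12(t+s)^2$ for $t\ge-4$. The construction thus does not use $\nu$.

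The player first chooses $y_1,\dots,y_L$, one attempt per stage. In one further stage she chooses $c$, $\tau$ and all new gate and slack variables. She then finishes the base game.

The stages of the base game have strictly convex $Q$-functions, by Appendix B and Lemma 1(a). The stage before them is strictly convex by inspection and Lemma 2. It remains to treat the attempts.

### C.2 Analysis of the game

Let $\tilde G=G+\frac W2\|c-\nu\|^2$. Obtain $\tilde G_t$ from $\tilde G$ by deleting $E_t$, $C_t$ and all summands with index greater than $t$. The deleted terms are nonnegative.

**Step 1: the penalties are nearly satisfied.** Consider $G$ or any $\tilde G_t$, and suppose $\tau$ is optimal given the other variables. Let $\pi_s$ and $\psi_s$ be $W$ times the sum of the positive parts of the arguments of $\chi$ in $P_s$ and $C_s$, respectively. A deleted term counts as zero. Put $\psi_0=1$.

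If $\tau_s=3$, then $\pi_s=\psi_s=0$. Otherwise the derivative in $\tau_s$ is nonnegative, that is,
$$\lambda^{s-1}(\psi_{s-1}-\psi_s-\pi_s)+2\epsilon'\tau_s\ge0 .$$
In both cases $\pi_s+\psi_s\le\psi_{s-1}+1/L$. Hence $\pi_s+\psi_s\le2$, and every argument of $\chi$ in $P_s$ and $C_s$ is at most $2/W$.

**Step 2: for all fixed attempts, $\min(G+\Pi)=\min\tilde G$.** Suppose first that $\rho(y_t)\le\frac78$ for some $t$. By Lemma 2(b), minimizing $\Pi$ over its gate variables gives exactly $\frac W2\|c-\nu\|^2$, and the claim follows.

Suppose instead that $\rho(y_t)>\frac78$ for all $t$. Fix $c=\nu$, and minimize $G$ over $\tau$ and the gate variables. Lemma 2(a) gives $\tilde\rho_t\ge\frac{13}{16}$. Since $2/W\le a/16$, Step 1 gives $\tau_t\ge\lambda\tau_{t+1}+a/2$ for $t<L$. Equivalently, $2-\tau_t\le\lambda(2-\tau_{t+1})$, so
$$\tau_t\ge2-2\lambda^{L-t}.$$
If $\lambda^{L-t}\le\frac12$, then $\tau_t\ge1$ and $P_t$ has zero gradient. For all other $t$ we have $\lambda^{t-1}<2\lambda^{L-1}$.

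Thus the terms of $G$ after the first have partial derivatives in $c$ of total size at most
$$4L\lambda^{L-1}+2L\epsilon'\le5L\lambda^{L-1}\le\epsilon .$$
The first term increases at rate $\epsilon$ along every edge of the cube leaving $\nu$. So $c=\nu$ is stationary, and by convexity this point minimizes $G$. Both $\Pi$ and $\frac W2\|c-\nu\|^2$ are nonnegative and can be made zero at $c=\nu$. Hence both minima equal $\min G$.

**Step 3: the optimal cost given $y_1,\dots,y_t$ is $\min\tilde G_t$.** By Step 2, it is at least $\min\tilde G_t$. For the reverse inequality, take a minimizer of $\tilde G_t$.

The choice of $c=\nu$, all $\tau_s=3$ and exact gates costs at most $4$. So the minimizer has $\|c-\nu\|\le\sqrt{8/W}$, which gives $\rho(c)\le\frac14$. Since $\sqrt{8/W}+2/W\le a/4$, Step 1 also gives
$$\tau_t\ \ge\ \|y_t-\nu\|_\infty-a/4\ \ge\ a\big(\rho(y_t)-\tfrac14\big). \tag{7}$$
Set $y_s=c$ and $\tau_s=0$ for $s>t$, and evaluate the circuits with index $s\ge t$ exactly. By (7) and $\rho(c)\le\frac14$, every deleted term vanishes. This proves the equality.

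For fixed $y_1,\dots,y_{t-1}$, the function $\tilde G_t$ is jointly strictly convex in $y_t$ and its remaining variables, because none of its circuits reads $y_t$. So $\min\tilde G_t$ is strictly convex in $y_t$. The game is therefore convex-concave.

**Step 4: the gap.** The optimal cost given $y_1$ is nonnegative, and it is zero at $y_1=\nu$. By (7), it is at least $\|y_1-\nu\|_\infty-\frac1{16}$. Any first action within $\frac14$ of the optimal cost thus rounds to $\nu$.

The total cost is polynomially bounded, since $w$, $W$, $K$ and $L$ are. Dividing it by a polynomial makes it at most $\frac12$ in absolute value and leaves an inverse-polynomial gap. Finally, append polynomially many unused coordinates, each with cost $x_i^2/(2N)$, until $N^{-\kappa}$ is below this gap. $\square$

## D Proof of Corollary 1

Take a one-player game from Theorem 2 with $\kappa=1$ and $H$ stages. We start a new copy of it at every time step.

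The minimizer's action is $u=(u^1,\dots,u^H)$, with one block for each stage. The maximizer's action is $v\in[0,1]$. The state stores the minimizer's last $H-1$ actions, so the dynamics are linear and time-invariant. The cost at time $t$ is
$$r=\tfrac12f(u^1_{t-H+1},u^2_{t-H+2},\dots,u^H_t)-\tfrac12v_t^2 .$$

Let $f^{[h]}$ be the optimal cost of the finite game given its first $h$ actions. Different copies use disjoint action variables, so
$$Q^*(s_t,u_t,v_t)=\tfrac12\sum_{h=1}^H\gamma^{H-h}f^{[h]}(u^1_{t-h+1},\dots,u^h_t)-\tfrac12v_t^2+\text{constant}.$$
This is strictly convex-concave at every state.

Take $\gamma=1-1/H$, so that $\gamma^{H-1}\ge1/e$. The Nash gap of $(\pi,\mu)$ at any state $s$ is at least
$$Q^*(s,\pi(s),0)-V^*(s)\ \ge\ \frac1{2e}\Big(f^{[1]}(\pi(s)^1)-\min f^{[1]}\Big).$$
If the gap is at most $1/(6N)$, then $\pi(s)^1$ solves the problem in Theorem 2. $\square$

## E Proof of Theorem 3

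**(a)** Let $J$ be the Jacobian of $g$. We show by induction on size that all its principal minors are positive. Let $\mathcal I\subseteq\{h+1,\dots,N\}$ satisfy $\det J_{\mathcal I}>0$, where the empty determinant is $1$. Let $x$ equal $\frac12$ on $\mathcal I\cup\{h\}$ and $0$ elsewhere. Choose the linear term so that $g_j(x)=0$ for $j\in\mathcal I$, and $g_j(x)=1$ for the other $j>h$.

Move $x_h$ slightly, and adjust $x_{\mathcal I}$ to keep $g_{\mathcal I}=0$. This gives a segment of $h$-tails along which $g_h$ has slope $\det J_{\mathcal I\cup\{h\}}/\det J_{\mathcal I}$. The slope is positive by Lemma 1(a).

Group the coordinates by player. The two diagonal blocks of $J$ are symmetric, and hence positive definite. The off-diagonal blocks cancel in $J+J^\top$. Finding a $0$-tail is therefore a monotone linear complementarity problem, which is solvable in polynomial time (Kojima et al., 1991).

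**(b)** Take a quantified Boolean formula $\mathsf Q_m\xi_m\cdots\mathsf Q_1\xi_1\,\varphi(\xi)$. Scalar actions $y_k$ and noise bits $\xi_k$ occur in the order $y_{m+1},y_m,\xi_m,\dots,y_1,\xi_1$, followed by all gate variables. The state stores the history. Define
$$T_1=\operatorname{cl}(3\varphi(\xi)-1),\qquad T_{k+1}=\begin{cases}\operatorname{cl}(6y_k-1)&\text{if }\mathsf Q_k=\exists,\\ \operatorname{cl}(6y_k-4)&\text{if }\mathsf Q_k=\forall.\end{cases}$$
Form the cost from these targets as in Appendix B.4. The gate stage is strongly convex, and optimizing it leaves $\sum_k\delta^k\Phi_k$. Here $\Phi_1=\frac12(y_1-\varphi(\xi))^2$, and $\Phi_{k+1}$ depends only on $y_k$ and $y_{k+1}$, by Lemma 2(c).

Let $t_k$ be the truth value of $\mathsf Q_{k-1}\xi_{k-1}\cdots\mathsf Q_1\xi_1\,\varphi$, as a function of $\xi_k,\dots,\xi_m$. We claim that for $k\le m$, up to terms that do not involve $y_k$, the $Q$-function of $y_k$ is
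$$\tfrac12\delta^k\,\mathbb E_{\xi_k}(y_k-t_k)^2+\delta^{k+1}\Phi_{k+1}.$$
This holds for $k=1$. Suppose it holds for $k$. The function is strictly convex by the choice of $\delta$. At $y_k=\mathbb E_{\xi_k}t_k\in\{0,\frac12,1\}$, the gate $T_{k+1}$ is frozen at $t_{k+1}$. Both terms have zero derivative there, so this point is the minimizer. At the minimizer, the first term depends only on the noise, and $\Phi_{k+1}=\frac12(y_{k+1}-t_{k+1})^2$ by (4). This continues the induction.

The first stage therefore has $Q$-function $\frac12\delta^{m+1}(y_{m+1}-t_{m+1})^2$ plus a constant. Its minimizer is the truth value of the formula.

**(c)** Take a quantified 3-CNF with $q$ clauses. In quantifier order, the maximizer sets the existential variables and the minimizer sets the universal ones, each in $[0,1]$. The minimizer then chooses $z\in[0,1]^q$. Let $\ell_j(x)$ be the sum of the literals of clause $j$, and take the cost
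$$\sum_jz_j(\ell_j(x)-1)+6q\sum_i\sigma_ix_i(1-x_i).$$
After minimization over $z$, the first sum is $3q$-Lipschitz in each $x_i$. At Boolean points it equals minus the number of false clauses.

The second sum charges a player at least $3q$ times the distance of her move from $\{0,1\}$. Either player can therefore guarantee the Boolean outcome by rounding the opponent's moves and following a Boolean strategy. The value is at least $0$ if the formula is true, and at most $-1$ otherwise. $\square$
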